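\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rn}{\bar R_{n,w}}
\newcommand{\Rw}{\bar R_{w}}

\title{Is Removing the Weights Really Necessary\\ in the Analysis of $T$-Revision?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{$T$-Revision} method of Xia et al.\ learns a deep classifier and a \textit{noise transition matrix} together by minimizing a weighted loss. Their main theorem bounds the difference between an expected and an empirical weighted risk, and the expectation can be read in two ways. If it is the mean of the training error, we prove the theorem, with its whole complexity term deleted, by one application of McDiarmid's inequality. If it is the \textit{test error}, as their discussion intends, the theorem is false, so no proof at full strength exists. For this reading we prove a corrected bound with the same dependence on sample size, depth and layer norms, using one Lipschitz estimate and one contraction. The corrected bound has a larger Lipschitz constant and an extra term for the matrix, and neither change can be omitted. It implies the original inequality, with the original constants, when the Lipschitz constant refers to the softmax output and the class of networks is not too small.
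\end{abstract}

\section{Introduction}

Many methods for label-noise learning correct the loss by a transition matrix. In $T$-Revision \cite{xia}, each example receives an importance weight computed from the matrix and from the classifier, and both are fitted to the same sample. The theoretical support for the method is a generalization bound \cite[Theorem 1]{xia}.

Analyses of corrected losses fall into two groups. In the first, the correction is \textit{given}. For example, Liu and Tao \cite{liu} use importance weights that do not vary with the classifier, and Shu et al.\ \cite{shu} assume the true matrix. In the second, the correction is \textit{learned}, and the analysis must account for its dependence on the sample. The argument of \cite{xia}, the only one we know for their theorem, belongs to this group. It has three lemmas: a concentration step, a step that removes the weights from a Rademacher average, and a step that removes the cross-entropy loss.

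We show that the weights cannot be removed in this way, and that a separate step for them is unnecessary. What can be proved depends on the meaning of the expectation in the theorem.
\begin{itemize}
\item For the \textit{mean training error}, the theorem holds in a stronger form and needs no Rademacher complexity (Theorem~\ref{thm:mean}).
\item For the \textit{test error}, the theorem is false (Propositions~\ref{prop:matrix}--\ref{prop:lip}). Here our result is necessarily weaker than the claim. We prove a corrected bound (Theorem~\ref{thm:test}), and we recover the original one under an extra hypothesis (Corollary~\ref{cor}).
\end{itemize}
The tools are known. Concentration of the minimum of an empirical risk is a standard observation; see, e.g., \cite{blm}. Our contraction lemma is a maximum-norm form of Maurer's \cite{maurer}, proved by his argument, which extends that of Meir and Zhang \cite{meir}. Like \cite{xia}, we take the complexity of scalar networks from Golowich et al.\ \cite{grs}. What we add is a choice of coordinates for the matrix in which the whole weighted loss is Lipschitz, and the counterexamples.

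Section~\ref{sec:setting} recalls the setting. Section~\ref{sec:bounds} gives the bounds, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Label-Noise Learning with a Revised Matrix}\label{sec:setting}

\textbf{Preliminaries}\ \
Let $S=\{(X_i,\bar Y_i)\}_{i=1}^n$ be an i.i.d.\ noisy sample in $\mathcal X\times\{1,\dots,C\}$, where $C\ge2$ and $\|x\|\le B$ on $\mathcal X$. Let $H$ be a class of networks
\[
h(x)=W_d\sigma_{d-1}(\cdots\sigma_1(W_1x))\in\mathbb R^C,\qquad \|W_j\|_F\le M_j,
\]
of a fixed architecture with element-wise, $1$-Lipschitz, positive-homogeneous activations. We call $H$ \textit{full} if it contains every such network. Put
\[
\rho=B\prod_{j=1}^dM_j,\qquad K=\sqrt{2d\log2}+1,
\]
so that $\|h(x)\|\le\rho$. Let $g$ be the softmax of $h$. The cross-entropy loss $\ell=-\log g_y(x)$ is assumed to be at most $M$ for all $h\in H$, $x\in\mathcal X$ and $y$. Since some $g_y(x)$ is at most $1/C$, we have $M\ge\log C$. Throughout, $0<\delta<1$.

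\textbf{Transition matrix}\ \
We write $A$ for the revised matrix $\hat T+\Delta T$. It is \textit{valid} if its rows are probability vectors and $A_{ii}>A_{ij}$ for $j\ne i$. In particular $A_{ii}\ge1/C$. The matrix is searched in a fixed set $\mathcal A$ of valid matrices, for example all of them.

\textbf{Weighted risk}\ \
For $\theta=(A,h)$, define the weight and the weighted loss by
\[
w=\frac{g_y(x)}{(A^\top g(x))_y}\le\frac1{A_{yy}}\le C,\qquad \phi_\theta(x,y)=w\ell\in[0,CM].
\]
The training and test errors are
\[
\Rn(\theta)=\frac1n\sum_{i=1}^n\phi_\theta(X_i,\bar Y_i),\qquad \Rw(\theta)=\E_{(X,\bar Y)}\,\phi_\theta(X,\bar Y).
\]
The learned pair $\hat\theta$ minimizes $\Rn$ over $\mathcal A\times H$.

\textbf{The original bound}\ \
Theorem 1 of \cite{xia} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:orig}
\E[\Rn(\hat\theta)]-\Rn(\hat\theta)\le\frac{2CLK\rho}{\sqrt n}+CM\sqrt{\frac{\log(1/\delta)}{2n}}.
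\end{equation}
Here $L$ is a Lipschitz constant of the unweighted loss with respect to the classifier's output. That output is written in \cite{xia} as the predicted label, which does not determine the cross-entropy. One can take it to be the logits $h(x)$, as their appendix does, or the softmax output $g(x)$.

\textbf{Tools}\ \
We use three standard facts, all of which also underlie \cite{xia}. The $\epsilon_i$ are independent uniform signs.
\begin{itemize}
\item[(F1)] \cite{mcd} If replacing one example changes $V(S)$ by at most $c/n$, then $\E V-V\le c\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
\item[(F2)] \cite[Theorem 3.3]{mohri} For i.i.d.\ $Z_i$ and a class of $[0,c]$-valued functions $\phi$, with probability at least $1-\delta$,
\[
\sup_\phi\Big(\E\phi-\frac1n\sum_i\phi(Z_i)\Big)\le\frac2n\,\E\sup_\phi\sum_i\epsilon_i\phi(Z_i)+c\sqrt{\frac{\log(1/\delta)}{2n}}.
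\]
\item[(F3)] \cite[Theorem 1]{grs} If $u$ ranges over the real-valued networks of depth $d$ with the above activations and norm bounds, and $\|x_i\|\le B$, then $\E\sup_u\sum_i\epsilon_iu(x_i)\le K\rho\sqrt n$.
\end{itemize}

\section{Generalization without Removing the Weights}\label{sec:bounds}

\subsection{Motivation}
Lemma 2 of \cite{xia} claims that the weighted losses have no larger Rademacher complexity than the unweighted ones. Take $\mathcal X=\{0\}$. The unweighted loss is then the constant $\log C$, whose complexity is zero. The weighted loss $(\log C)/\sum_kA_{ky}$ still varies with $A$, so its complexity is positive. The argument for that lemma assigns the same weight to two competing hypotheses, although each has its own. We therefore keep $w\ell$ in one piece.

\subsection{Mean training error}
Read literally, $\E[\Rn(\hat\theta)]$ is the mean of the random variable $\Rn(\hat\theta)$. Since a minimizer need not exist, we allow an optimization error $\varepsilon\ge0$.

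\begin{theorem}\label{thm:mean}
Suppose that $\Rn(\hat\theta)\le\inf_{\mathcal A\times H}\Rn+\varepsilon$ for every sample. With probability at least $1-\delta$,
\[
\E_S[\Rn(\hat\theta)]-\Rn(\hat\theta)\le\varepsilon+CM\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{theorem}
\begin{proof}
Replacing one example changes each $\Rn(\theta)$ by at most $CM/n$. The same is then true of $V=\inf_\theta\Rn(\theta)$. Apply (F1) and use $V\le\Rn(\hat\theta)\le V+\varepsilon$.
\end{proof}

For $\varepsilon=0$ this is \eqref{eq:orig} without its first term. It says nothing about performance on new data, to which we now turn.

\subsection{Generalization error}
The discussion in \cite{xia} calls $\E[\Rn(\hat\theta)]$ the test error, that is, $\Rw(\hat\theta)$. The following bound covers every way of choosing the pair, including early stopping and a data-dependent $\hat T$.

\begin{theorem}\label{thm:test}
Let $\Lambda=2C(1+2M)$. With probability at least $1-\delta$, every $\theta=(A,h)$ with $A$ valid and $h\in H$ satisfies
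\[
\Rw(\theta)-\Rn(\theta)\le\frac{2C\Lambda\big(K\rho+\frac32M\sqrt C\big)}{\sqrt n}+CM\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound differs from \eqref{eq:orig} in two places. The Lipschitz constant $\Lambda$ of the \textit{weighted} loss replaces $L$, and the summand $\frac32M\sqrt C$ pays for learning the matrix. If $L$ refers to the softmax output, it can absorb both changes.

\begin{corollary}\label{cor}
Let $H$ be full, and let $\ell$ be $L$-Lipschitz on $H$ with respect to $g(x)$ in some $\ell_p$ norm. If $\sup_{h,x,y}\ell\ge\max\{3\log C,12\}$, then \eqref{eq:orig} holds for the test error, with the same constants and uniformly in $\theta$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. For ReLU networks, the extra hypothesis holds whenever some instance has norm $B$ and $\rho\ge\max\{3\log C,12\}$. Indeed, rank-one layers send that instance to $-\rho e_y$, where $\ell\ge\rho$.

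\section{Counterexamples}\label{sec:counter}

In this section \eqref{eq:orig} is read as a bound on the test error.

\textbf{The cost of learning the matrix}\ \
A learned matrix can memorize which labels occur in the sample, however small the network is.

\begin{proposition}\label{prop:matrix}
Fix $d$ and $\delta$. Let $C=2n$, let $\bar Y$ be uniform, and let $H$ be full with $\rho\le1/2$. Take $M=\log C+1$ and suppose $L\rho\le3$. For all large $n$ there is a finite set $\mathcal A$ of valid matrices for which \eqref{eq:orig} fails on every sample.
\end{proposition}
\begin{proof}
For each set $U$ of $n$ labels, define a valid matrix $A^U$ as follows. A row $i\in U$ is $e_i$. A row $i\notin U$ has $2/(n+2)$ on the diagonal, $1/(n+2)$ in each column of $U$, and zeros elsewhere. The column sum $s_y$ is at least $1$ for $y\in U$ and equals $2/(n+2)$ for $y\notin U$. Let $\mathcal A$ consist of these matrices.

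Taking $h=0$ and a set $U$ containing all observed labels shows that $\Rn(\hat\theta)\le\log C$. For every $h\in H$, any two logits differ by at most $1$, so $|\ell-\log C|\le1$ and $w\ge1/(es_y)$. A new label falls outside any given $U$ with probability $1/2$. Hence
\[
\Rw(\hat\theta)-\Rn(\hat\theta)\ge\frac{(n+2)(\log C-1)}{4e}-\log C.
\]
This has order $n\log n$, whereas the right side of \eqref{eq:orig} is $O(\sqrt n\log n)$.
\end{proof}

The condition $L\rho\le3$ can be met under each meaning of $L$. For the logits, take $L=2$. For the softmax output, take $L=eC$ and $\rho\le1/C$. For the predicted label, take $\mathcal X=\{0\}$, where any $L$ is admissible. In particular, Corollary~\ref{cor} needs some extra hypothesis.

The failure does not depend on the special search space, as we prove in Appendix~\ref{app:all}.

\begin{proposition}\label{prop:all}
Let $\mathcal X=\{0\}$, let $\bar Y$ be uniform on $C=2n$ labels, and let $\mathcal A$ contain all valid matrices. There are $\varepsilon_n>0$ such that, with probability tending to one, every pair whose training error is within $\varepsilon_n$ of the infimum has training error at most $\log C+1$ and test error above $n/6$.
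\end{proposition}

Here $M=\log C$, so for fixed $d,\rho,L,\delta$ the right side of \eqref{eq:orig} is again $O(\sqrt n\log n)$.

\textbf{The cost of weights that depend on the classifier}\ \
An extra term for the matrix is not enough to repair \eqref{eq:orig} for general $H$. The constant in its first term must grow linearly with $M$, as $\Lambda$ does.

\begin{proposition}\label{prop:lip}
Let $C=2$, $d=1$ and $m\ge4$. For every $n$ there is a problem with a single valid matrix, $M=m+3$ and $\rho=\sqrt{2m^2+8n}$, in which $\Rw(\hat\theta)-\Rn(\hat\theta)\ge m/8$ on every sample.
\end{proposition}
\begin{proof}
Let $\bar Y=1$, let $X$ be uniform on $\{e_0+e_j:1\le j\le2n\}$, and let both off-diagonal entries of $A$ be $e^{-m}$. For each $U\subset\{1,\dots,2n\}$ of size $n$, let $H$ contain the map with $h_1=0$ and $h_2(x)=\langle me_0+2\sum_{j\in U}e_j,x\rangle$. The weighted loss is
\[
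\frac{\log(1+e^{h_2})}{1-e^{-m}+e^{h_2-m}}.
\]
It takes one value, at least $m/2$, for $j\notin U$. It takes another, at most $(m+3)/e^2\le m/4$, for $j\in U$. So a minimizing $U$ contains all observed indices, while a new index lies outside $U$ with probability $1/2$.
\end{proof}

As $n\to\infty$, the right side of \eqref{eq:orig} tends to $4\sqrt8\,KL<25L$, and any added term of the form $c(C,M,\delta)/\sqrt n$ vanishes. A bound of this shape therefore needs $L\ge m/200$, although $\ell$ is $2$-Lipschitz in the logits.

\section{Conclusion}\label{sec:conclusion}
As a statement about the mean training error, the bound of \cite{xia} follows from bounded differences alone. As a statement about the test error, it needs two corrections, after which a single contraction proves it. For fixed $C$ and $M$, the conclusion that $T$-Revision generalizes at rate $n^{-1/2}$, independently of the width, remains true. We have not determined the best dependence on $C$.

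\appendix

\section{Proof of Theorem \ref{thm:test}}\label{app:main}

We put the entries of the matrix on a logarithmic scale, where they behave like additional logits. Define
\[
\eta=\frac{e^{-M}}C,\qquad b_{ky}=\log\Big(1+\frac{A_{ky}}\eta\Big),\qquad v_\theta(x,y)=\big(h(x),b_{1y},\dots,b_{Cy}\big)\in\mathbb R^{2C}.
\]
Since $\log2\le\log C\le M$, we have $0\le b_{ky}\le\log(2Ce^M)\le3M$.

\begin{lemma}\label{lem:lip}
For all $\theta,\theta',x,y$, we have $|\phi_\theta(x,y)-\phi_{\theta'}(x,y)|\le\Lambda\|v_\theta(x,y)-v_{\theta'}(x,y)\|_\infty$.
\end{lemma}

\begin{lemma}[after \cite{maurer}]\label{lem:con}
Let $\psi_i:\Theta\to\mathbb R$ and $u_i:\Theta\to\mathbb R^q$ be bounded, with $|\psi_i(\theta)-\psi_i(\theta')|\le\|u_i(\theta)-u_i(\theta')\|_\infty$. If the $\xi_i$ are independent and uniform on $\{\pm1\}^q$, then
\[
\E\sup_\theta\sum_i\epsilon_i\psi_i(\theta)\le\E\sup_\theta\sum_i\langle\xi_i,u_i(\theta)\rangle.
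\]
\end{lemma}

Fix the sample, and let $n_y$ be the number of examples with label $y$. Apply the lemmas with $u_i=\Lambda v_\theta(X_i,\bar Y_i)$, and maximize over each $h_k$ and each $b_{ky}$ separately:
\[
\frac1\Lambda\,\E\sup_\theta\sum_i\epsilon_i\phi_\theta(X_i,\bar Y_i)
\le\sum_k\E\sup_h\sum_i\xi_{ik}h_k(X_i)+3M\sum_{k,y}\E\Big(\sum_{i:\bar Y_i=y}\xi_{i,C+k}\Big)_+.
\]
Each $h_k$ is a real-valued network obeying the norm bounds, so the first sum is at most $CK\rho\sqrt n$ by (F3). By symmetry and Cauchy--Schwarz, each expectation in the second sum is at most $\frac12\sqrt{n_y}$, and $\sum_y\sqrt{n_y}\le\sqrt{Cn}$. The right side is thus at most $C\sqrt n\,(K\rho+\frac32M\sqrt C)$. Now (F2) with $c=CM$ gives the theorem. \qed

\subsection{Proof of Lemma \ref{lem:lip}}
Let $t=\|v_\theta(x,y)-v_{\theta'}(x,y)\|_\infty$. We have
\[
\ell=\log\sum_ke^{h_k-h_y},\qquad -\log w=\log\sum_kA_{ky}e^{h_k-h_y}.
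\]
Replacing $h$ by $h'$ moves each exponent by at most $2t$. So it moves $\ell$ and $\log w$ by at most $2t$.

Next replace $A$ by $A'$. This affects only the denominator $p=\sum_kA_{ky}g'_k$ of the weight. Since $p+\eta=\eta\sum_kg'_ke^{b_{ky}}$, the quantity $\log(p+\eta)$ moves by at most $t$. For both matrices $p\ge g'_y/C\ge\eta$, and on this range $1/p\le2/(p+\eta)$. Hence $\log p$ moves by at most $2t$.

In total $|\log w-\log w'|\le4t$. Since $w,w'\le C$, this gives $|w-w'|\le4Ct$. Therefore
\[
|w\ell-w'\ell'|\le w|\ell-\ell'|+\ell'|w-w'|\le2Ct+4CMt=\Lambda t.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:con}}
For $a\in\mathbb R^q$ we have $a_k=\E[\xi_k\langle\xi,a\rangle]$, so $\|a\|_\infty\le\E|\langle\xi,a\rangle|$. Thus, for any bounded $F$ and any one of the pairs $(\psi,u)$,
\begin{align*}
\E\sup_\theta\,(F+\epsilon\psi)
&=\tfrac12\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+\psi(\theta)-\psi(\theta')\big]\\
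&\le\tfrac12\,\E\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+|\langle\xi,u(\theta)-u(\theta')\rangle|\big]
=\E\sup_\theta\,(F+\langle\xi,u\rangle).
\end{align*}
In the last step, exchanging $\theta$ and $\theta'$ removes the absolute value, and $-\xi$ has the same law as $\xi$. Apply this for $i=1,\dots,n$ in turn, conditioning on the other signs and letting $F$ be the sum of the other terms. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}
Decreasing $M$ only strengthens \eqref{eq:orig}, so take $M=\sup\ell\ge\max\{3\log C,12\}$.

As $H$ is full, the logits attainable at a given $x$ form a Euclidean ball centered at $0$. At an interior point, vary $h_y$ alone. Then $|\partial\ell/\partial h_y|=1-g_y$ and $\|\partial g/\partial h_y\|_p\le\|\partial g/\partial h_y\|_1=2g_y(1-g_y)$. Hence $L\ge1/(2g_y)=e^\ell/2$. Balls of radius zero have $\ell=\log C<M$ and do not affect the supremum, so $L\ge e^M/2$.

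From $M\le\log C+2\rho$ we get $M\le3\rho$. Since $K>2$ and $C\ge2$, this gives $K\rho+\frac32M\sqrt C\le3\sqrt C\,K\rho$. We also have $\Lambda\le5CM$, $C^{3/2}\le e^{M/2}$ and $30M\le e^{M/2}$. Therefore
\[
\Lambda\big(K\rho+\tfrac32M\sqrt C\big)\le15\,C^{3/2}MK\rho\le\tfrac12e^MK\rho\le LK\rho,
\]
and Theorem~\ref{thm:test} gives \eqref{eq:orig}. \qed

\section{Proof of Proposition \ref{prop:all}}\label{app:all}
Let $s_k$ be the column sums of $A$, let $n_k$ be the label counts, and let $N=\max_kn_k$. Since $h(0)=0$,
\[
\Rn=\frac{\log C}n\sum_k\frac{n_k}{s_k},\qquad \Rw=\frac{\log C}C\sum_k\frac1{s_k}.
\]
The closure of $\mathcal A$ is the compact convex set of row-stochastic matrices with $A_{ii}\ge A_{ik}$. Let $A$ minimize $\Rn$ on it. Comparison with the identity gives $\Rn\le\log C$. Put $c_k=n_k/s_k^2$. By first-order optimality, each row $a$ of $A$ maximizes $\sum_kc_ka_k$ among its feasible replacements. Let $j$ maximize $c_j$, and let $Q$ be the set of unobserved labels, so that $|Q|\ge n$.

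Fix $y\in Q$, so $c_y=0$. First, $A_{iy}=0$ for $i\ne y$. Otherwise, moving half of this entry to $A_{ii}$ and half to $A_{ij}$ would improve row $i$. Second, $A_{yj}=A_{yy}$. Otherwise, row $y$, whose value is at most $c_j(1-A_{yy})<c_j$, could be improved by a small step towards $e_j$. Together these give $\sum_{y\in Q}s_y=\sum_{y\in Q}A_{yj}\le s_j$.

From $c_k\le c_j$ we get $s_k\ge s_j\sqrt{n_k/n_j}\ge s_jn_k/N$. Summing over $k$ and using $\sum_ks_k=2n$ gives $s_j\le2N$. By Cauchy--Schwarz,
\[
\Rw\ge\frac{\log C}{2n}\cdot\frac{|Q|^2}{2N}\ge\frac{n\log C}{4N}.
\]
For $r=\lceil\log_2C\rceil$, a union bound gives $P(N\ge r)\le C\binom nrC^{-r}\le1/r!\to0$. When $N<r$, every minimizer has $\Rw\ge n(\log2)/4>n/6$. On such a sample, the compact set $\{\Rw\le n/6\}$ contains no minimizer, so on this set $\Rn$ exceeds its minimum by a positive margin. There are finitely many samples for each $n$, and we choose $\varepsilon_n\in(0,1]$ below all of these margins. \qed

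\end{document}
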